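# Memory Breaks the Curse of State Dimension for Two-Layer Q-Networks: Lipschitz Systems, Gaussian Noise, Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning for unknown, fully observed nonlinear systems with continuous states and actions. The dynamics and the bounded cost are Lipschitz. The initial state and the additive disturbances are Gaussian, with unknown and possibly singular covariances bounded by the identity.

We show that the efficiency of two-layer ReLU $Q$-networks in high dimension depends on whether they see the past. If the network is fed the history of the episode, fitted $Q$-iteration by convex optimization finds a controller that is $\varepsilon$-optimal among all controllers. It takes time polynomial in the state dimension $n$ when the accuracy, horizon, input dimension and Lipschitz constant are fixed. No realizability, Bellman completeness or simulator is assumed. If the network is fed only the current state and input, there is a contractive system for which approximating the optimal $Q$-function to a fixed accuracy requires weights of total norm $\exp(\Omega(n^{1/15}))$, at any width.

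The exponent in the polynomial bound is large, and we prove that for every algorithm it must grow with the horizon and with $1/\varepsilon$. The main tool is a dimension-free polynomial approximation theorem for nonlinear trajectories driven by Gaussian noise.

## 1 Introduction

### 1.1 Background

Consider the problem of controlling
$$x_{t+1}=f(x_t,u_t)+\xi_{t+1},\qquad x_t\in\mathbb R^n,\quad |u_t|\le 1,$$
when the dynamics $f$ and the cost are unknown. Dynamic programming on a grid takes time exponential in $n$. Deep reinforcement learning replaces the grid by a neural network $Q(x,u)$ in the hope of avoiding this growth.

Gattami (2024) proposed to train a two-layer ReLU $Q$-network in each episode by the convex program of Pilanci and Ergen (2020). The aim was fast and provably near-optimal control of stable nonlinear systems. Two obstacles remain in high dimension. The exact convex program has polynomial size only for data of fixed rank. Moreover, finding the best network helps only if some network of moderate size is close to the optimal $Q$-function.

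We show that the second obstacle is real, even for contractions. For a fixed horizon, however, both disappear when the network receives the earlier states and inputs as well. The optimal $Q$-function does not depend on these extra arguments, but they make it easier to represent.

### 1.2 Related Work

Dynamic programming for general Lipschitz models has exponential worst-case complexity (Chow and Tsitsiklis, 1989). Nonparametric learning guarantees likewise have the dimension in the exponent (Sinclair et al., 2019). Randomized planning can avoid this dependence given the model or a simulator that restarts from chosen states (Rust, 1997; Kearns et al., 2002). Belomestny (2026) determines the simulator complexity of estimating the optimal value of one state in nonexpansive models. Our learner only observes episodes driven by random inputs.

Analyses of fitted value iteration assume that Bellman updates are well approximated by the chosen class, or keep the approximation error in the bound (Munos and Szepesvári, 2008; Fan et al., 2020). This includes the convex two-layer analysis of Gaur et al. (2023). For nonlinear control with Gaussian noise, Kakade et al. (2020) assume that $f$ lies in a known kernel space. Here approximability is proved from Lipschitz continuity.

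The closest work on approximation is by Bizeul and Klartag (2025), who study regression of Lipschitz functions under Gaussian and log-concave measures. In the Gaussian case, Hermite polynomials of degree $\varepsilon^{-2}$ give error $\varepsilon$ in every dimension; Klivans et al. (2008) use the same expansion for classification. Koehler and Wu (2025) obtain approximation rates from tail conditions. The law of a nonlinear trajectory is in general neither Gaussian nor log-concave, and we know of no earlier dimension-free degree bound for it.

Our hard example embeds the spiked tensor model of Montanari and Richard (2014) in a dynamical system. Its analysis uses the overlap moments of the low-degree method (Kunisky et al., 2019). Lower bounds for two-layer networks under other distributions go back to Eldan and Shamir (2016). We also borrow random features from Rahimi and Recht (2008), and minimization over sampled actions from Ghasemipour et al. (2021).

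> **Algorithm 1. Convex $Q$-iteration with memory** (notation in Section 2)
>
> 1. Input $K,P,A,R,\rho$. Set $Q_{T+1}=0$.
> 2. For $t=T,\dots,1$:
>    - Run $K$ new episodes with inputs $u_s=\mathbf P_U(\eta_s)$, where the $\eta_s$ are independent $N(0,I_m)$.
>    - For each episode, draw $\eta^1,\dots,\eta^A\sim N(0,I_m)$. Record $h_t$ and $y=c_t+\gamma\min_j Q_{t+1}(h_t,x_{t+1},\eta^j)$.
>    - Sample $P$ gates. Find a feasible point of (3) whose objective is within $\rho$ of the minimum.
>    - Let $Q_t$ be the resulting network, clipped to $[0,T-t+1]$.
> 3. Return the following controller $\hat\pi$. At time $t$, draw $\eta^1,\dots,\eta^A\sim N(0,I_m)$, let $\eta_t$ be the one minimizing $Q_t(h_{t-1},x_t,\eta^j)$, and apply $u_t=\mathbf P_U(\eta_t)$.

### 1.3 Contributions

For Lipschitz systems with Gaussian initial state and disturbances, we prove the following.

- For fixed accuracy, horizon, input dimension and Lipschitz constant, Algorithm 1 learns a near-optimal controller in time polynomial in $n$ (Theorem 1). The bound is uniform as the noise vanishes in any set of directions.
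- Without memory, two-layer networks of polynomial norm cannot approximate the optimal $Q$-function of a certain contractive system (Theorem 2).
- With noisy cost measurements, no algorithm has an exponent independent of the accuracy or of the horizon (Theorem 3).
- Lipschitz functions of a trajectory of fixed length are approximated by polynomials whose degree does not depend on the dimension (Theorem 4).

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or Frobenius norm of a tensor |
| $\lVert\cdot\rVert$, $\operatorname{dist}$ | $L^2$ norm and $L^2$ distance of random variables or vectors |
| $U$, $\mathbf P_U$ | Unit ball of $\mathbb R^m$ and projection onto it |
| $(s)_+$ | $\max(s,0)$ |
| $C$, $c_0$ | Positive absolute constants that may change between occurrences |

## 2 Episodic Learning with Memory by Convex Optimization

The system is
$$x_1=\bar x+\xi_1,\qquad x_{t+1}=f(x_t,u_t)+\xi_{t+1},\qquad u_t\in U. \tag{1}$$

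**Assumption A.** For some $L\ge2$, the maps $f:\mathbb R^n\times U\to\mathbb R^n$ and $c:\mathbb R^n\times U\to[0,1]$ are $L$-Lipschitz, and $|\bar x|,|f(0,0)|\le L\sqrt n$. The $\xi_t\sim N(0,\Sigma_t)$ are independent, with $0\preceq\Sigma_t\preceq I$.

The learner does not know $f,c,\bar x$ or $\Sigma_t$. In each independent episode it observes the states and measured costs $c_t\in[0,1]$. Given the trajectory, $c_t$ has mean $c(x_t,u_t)$; exact measurements are a special case. For $\gamma\in(0,1]$, let
$$J(\pi)=\mathbb E\sum_{t=1}^T\gamma^{t-1}c(x_t,u_t).$$
Let $J^\star$ be its infimum over all causal controllers, and let $Q_t^\star$ be the optimal $Q$-functions.

A *network* with input $h$ is a function
$$q(h)=\sum_{p=1}^P\Big[\big((1,h^\top)w_{1,p}\big)_+-\big((1,h^\top)w_{2,p}\big)_+\Big],\qquad \mathcal R(q)=\sum_{i,p}|w_{i,p}|. \tag{2}$$
Up to a factor of two, $\mathcal R$ is the weight decay penalty after optimal rescaling of the two layers. Algorithm 1 uses the history
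$$h_t=(x_1,\eta_1,\dots,x_t,\eta_t)\in\mathbb R^{d},\qquad d=t(n+m).$$
Unless stated otherwise, $h_t$ has the law produced by the random inputs of Algorithm 1.

Let $X$ be the matrix whose $K$ rows are the recorded vectors $(1,h_t^\top)$. A *gate* is a random vector $g=(-b,s)$, where $b$ and $s$ are independent and uniform on $[-2R,2R]$ and $[-1,1]^d$. For independent gates $g_1,\dots,g_P$, put $D_p=\operatorname{diag}(\mathbf 1[Xg_p\ge0])$. The training problem is the Pilanci–Ergen program on these sampled patterns:
$$\begin{aligned}\min_w\quad&\frac1K\Big|\sum_{p=1}^PD_pX(w_{1,p}-w_{2,p})-y\Big|^2+\rho\sum_{i,p}|w_{i,p}|\\ \text{subject to}\quad&(2D_p-I)Xw_{i,p}\ge0\quad\text{for all }i,p.\end{aligned} \tag{3}$$
The constraints give $D_pXw_{i,p}=(Xw_{i,p})_+$. The objective is therefore the regularized empirical loss of the network (2).

**Theorem 1.** *Let $0<\varepsilon\le1/2$. The parameters of Algorithm 1 can be chosen as functions of $n,m,T,L,\varepsilon$ so that, for every system satisfying Assumption A,*
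$$\mathbb E\,J(\hat\pi)\le J^\star+\varepsilon.$$
*The number of episodes, the width, $1/\rho$, and the expected number of arithmetic operations are at most*
$$(2n)^{\kappa},\qquad \kappa=(mL/\varepsilon)^{mC^T}.$$

The next result shows why the history is used.

**Theorem 2.** *There is an absolute constant $L$ such that, for all large $N$ and $n=N+N^3$, some system satisfying Assumption A with $m=1$ has the following properties. The map $f$ is $1/2$-Lipschitz, and $x_t$ has its stationary law for every $t\ge2$. For every such $t$, a network $q$ of any width with input $(x_t,u_t,\eta_t)$ satisfies*
$$\mathbb E\,|q-Q^\star(x_t,u_t)|^2\le\tfrac1{500}\quad\Longrightarrow\quad\mathcal R(q)\ge\exp(c_0n^{1/15}).$$
*Here $Q^\star$ may be the optimal $Q$-function for a finite horizon, for the infinite discounted cost, or for the average cost.*

For a fixed finite horizon, Lemma 3 and the sampling step in Lemma 4 give the same accuracy with a network of $h_t$ that has $\mathcal R(q)\le n^{O(1)}$. Thus memory reduces the required norm from stretched exponential to polynomial on the same system.

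**Theorem 3.** *Fix $T\ge1$, $L\ge2$ and $0<\varepsilon\le1/100$, and put $k_0=\lfloor(L^{T-1}/(100\varepsilon))^2\rfloor$. Suppose that an algorithm, possibly adaptive, achieves $\mathbb E J\le J^\star+\varepsilon$ on all systems satisfying Assumption A with $m=1$, $\gamma=1$ and measured costs in $\{0,1\}$. For all large $n$, it needs at least $c_0\binom{n-1}{k_0}$ episodes.*

The proofs are in Sections 4–6.

**Remark 1.** For fixed $T,m,L$, Theorems 1 and 3 place the optimal exponent of $n$ between two powers of $1/\varepsilon$. Their dependence on $T$ does not match. The upper bound is a complexity statement and is far too large for practical use.

**Remark 2.** Theorem 1 covers the infinite discounted cost for fixed $\gamma<1$. Choose $T$ with $\gamma^T/(1-\gamma)\le\varepsilon$ and apply arbitrary inputs afterwards, for a total error of $2\varepsilon$. It also covers deterministic dynamics. It does not cover the infinite-horizon average cost.

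**Remark 3.** Theorem 2 concerns approximation of $Q^\star$ by the architecture (2). An optimal state feedback still exists, and the theorem makes no claim about other ways of computing it.

## 3 A Stable Example

We construct the system of Theorem 2. Let $\theta\ge1$ be a large absolute constant. For $v\in\mathbb R^N$, put
$$\phi(v)=\frac{v}{\max(|v|,\sqrt N/2)},\qquad Y(v)=\theta\sqrt N\,\phi(v)^{\otimes3}.$$
The map $\phi$ projects $2v/\sqrt N$ onto the unit ball, so $Y$ is $6\theta$-Lipschitz. Set $\sigma=1/(12\theta)$. The state is $(v,z)\in\mathbb R^N\times\mathbb R^{N^3}$, and
$$v_{t+1}=\xi'_{t+1},\qquad z_{t+1}=\sigma\big(Y(v_t)+\xi''_{t+1}\big). \tag{4}$$
All $\xi'_t,\xi''_t$ are independent standard Gaussians, and the initial state is $(\xi_1',\sigma\xi_1'')$. The drift is $1/2$-Lipschitz, and the state is stationary from time two.

For a tensor $W$, let $\hat v(W)$ maximize $\langle W,s^{\otimes3}\rangle$ over unit vectors $s$. It is unique for almost every $W$, because a support function is differentiable almost everywhere and $s\mapsto s^{\otimes 3}$ is injective. With $\Xi$ a standard Gaussian tensor, define
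$$G(W)=\mathbb E\,\operatorname{sign}\langle e_1,\hat v(W+\Xi)\rangle,\qquad c\big((v,z),u\big)=\tfrac12\big(1+u\,G(z/\sigma)\big).$$
Gaussian smoothing of a function bounded by one is $1$-Lipschitz. Hence Assumption A holds with an absolute $L$.

The best input depends on a direction planted in the tensor $z_t$. A network with memory has already seen this direction in $v_{t-1}$, whereas a network without memory must extract it from the noisy tensor.

## 4 Proof of Theorem 1

If the disturbances were observed, one could expand the $Q$-functions in Hermite polynomials of them. Recovering the disturbances requires $f$, however, and an error $\varepsilon$ in each coordinate of $f$ amounts to $\varepsilon\sqrt n$ in norm. We instead compare two spaces, the polynomials in the trajectory and the polynomials in the disturbances. With suitably weighted degrees, the angle between them is small.

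### 4.1 Polynomial Approximation along Trajectories

**Theorem 4.** *Let $Z_t=F_t(Z_1,\dots,Z_{t-1})+\xi_t$ for $t=1,\dots,T$, in arbitrary finite dimensions. Suppose that $F_1$ is constant, each $F_t$ is $L$-Lipschitz with $L\ge1$, and the $\xi_t$ are independent centered Gaussians with covariances at most $I$. Let $\ell\ge200L$ be an integer and put $k=\ell^{8^{T-1}}$. For every $\Lambda$-Lipschitz function $G$ there is a polynomial $p$ of degree at most $k$ such that*
$$\|G(Z)-p(Z)\|\le\frac{2\Lambda(1+L)^T}{\sqrt\ell}. \tag{5}$$
*Moreover, for every multi-index $\alpha$,*
$$|\partial^\alpha p(0)|\le(2\sqrt k)^k\,\|G(Z)\|\sum_{|\beta|\le k}\|Z^\beta\|. \tag{6}$$

Assume first that the covariances are nonsingular. Rotate each block so that the coordinates $\xi_a$ are independent, with variances $\sigma_a^2\in(0,1]$. Write $t(a)$ for the block containing coordinate $a$, and set
$$k_t=\ell^{8^{T-t}},\qquad\lambda_t=\frac{k}{k_t},\qquad\delta_t=\frac1{24k_t},\qquad\omega_a=\frac{\lambda_{t(a)}}{\sigma_a^2}\ge1.$$
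The *weighted degree* of $z^\alpha$ is $\sum_a\omega_a\alpha_a$. In this subsection, $\nabla=(\sqrt{\lambda_{t(a)}}\,\partial_a)_a$ is a weighted gradient, and $\partial_{[t]}$ is the ordinary gradient in block $t$.

We pass from $\xi$ to $Z$ one block at a time through
$$Z^{t}=(Z_1,\dots,Z_t,\xi_{t+1},\dots,\xi_T).$$
Each $Z^t$ is a bi-Lipschitz function of $\xi$ and has a density. A function of $\xi$ can therefore be differentiated in either system of coordinates; write $\nabla_\xi$ and $\nabla_{Z^t}$ for the two weighted gradients. All functions below are locally Lipschitz, and they and their gradients grow at most polynomially. Chain rules hold almost everywhere.

Let $\mathcal P_r^t$ be the space of polynomials in $Z^t$ of weighted degree at most $r$. Let $\mathcal H_r$ be the corresponding space for $\xi$, with orthogonal projection $\Pi_r$. Both spaces are $\{0\}$ for $r<0$. For vector fields, put $\boldsymbol{\mathcal P}^t_r=\prod_a\mathcal P^t_{r-\omega_a}$, and let $\boldsymbol\Pi_r$ project onto $\prod_a\mathcal H_{r-\omega_a}$.

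The orthonormal Hermite basis satisfies $\partial_aH_\alpha=\sigma_a^{-1}\sqrt{\alpha_a}\,H_{\alpha-e_a}$. Consequently, for $r\ge0$,
$$\begin{gathered}\boldsymbol\Pi_r\nabla_\xi\varphi=\nabla_\xi\Pi_r\varphi,\qquad\|\nabla_\xi\Pi_r\varphi\|\le\sqrt r\,\|\Pi_r\varphi\|,\\ \|\nabla_\xi(I-\Pi_r)\varphi\|\ge\sqrt r\,\|(I-\Pi_r)\varphi\|.\end{gathered} \tag{7}$$

For $s\le t$ we have $\xi_s=Z_s-F_s(Z_{<s})$, and $F_s$ involves only blocks of weight at most $\lambda_{s-1}$. The chain rule bounds $|\nabla_{Z^t}\varphi-\nabla_\xi\varphi|$ by $|\nabla_\xi\varphi|$ times
$$\sum_{s=2}^tL\sqrt{\lambda_{s-1}/\lambda_s}=L\sum_{s=2}^tk_s^{-7/2}\le2Lk_t^{-7/2}\le\delta_t/2.$$
It follows that
$$|\nabla_{Z^t}\varphi-\nabla_\xi\varphi|\le\delta_t\min\big(|\nabla_{Z^t}\varphi|,|\nabla_\xi\varphi|\big). \tag{8}$$

The *gap* between two subspaces is the operator norm of the difference of their orthogonal projections. It satisfies the triangle inequality. For subspaces of equal finite dimension, it equals the largest distance from a unit vector of either one to the other. The spaces $\mathcal P_r^t$ and $\mathcal H_r$ all have the same dimension, since the underlying vectors have densities.

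A small gap transfers (7) from $\xi$ to $Z^t$.

**Lemma 1.** *Let $r\ge0$ and $\delta=\delta_t$. Suppose that $\operatorname{gap}(\mathcal P_{r'}^t,\mathcal H_{r'})\le\delta$ for every $r'\le r$. Then*
$$(1-2\delta)\|\nabla_{Z^t}\varphi\|\le\sqrt r\,\|\varphi\|\qquad\text{for }\varphi\in\mathcal P_r^t, \tag{9}$$
$$(1-3\delta)\sqrt r\,\operatorname{dist}(\varphi,\mathcal P_r^t)\le\operatorname{dist}(\nabla_{Z^t}\varphi,\boldsymbol{\mathcal P}_r^t)\qquad\text{for every }\varphi. \tag{10}$$

*Proof.* The gap between $\boldsymbol{\mathcal P}_r^t$ and the range of $\boldsymbol\Pi_r$ is at most $\delta$. For $\varphi\in\mathcal P_r^t$, the field $V=\nabla_{Z^t}\varphi$ lies in $\boldsymbol{\mathcal P}_r^t$, so $\|(I-\boldsymbol\Pi_r)V\|\le\delta\|V\|$. By (7) and (8), $\|\boldsymbol\Pi_rV\|\le\sqrt r\|\varphi\|+\delta\|V\|$. Adding these bounds gives (9).

Neither side of (10) changes if an element of $\mathcal P_r^t$ is subtracted from $\varphi$. We may thus assume $\varphi\perp\mathcal P_r^t$, so that $\|\Pi_r\varphi\|\le\delta\|\varphi\|$. By (7),
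$$S:=\|(I-\boldsymbol\Pi_r)\nabla_\xi\varphi\|\ge(1-\delta)\sqrt r\|\varphi\|,\qquad\|\boldsymbol\Pi_r\nabla_\xi\varphi\|\le\delta\sqrt r\|\varphi\|.$$
Hence $\|\nabla_\xi\varphi\|\le S/(1-\delta)$. Using (8) and the gap once each,
$$\operatorname{dist}(\nabla_{Z^t}\varphi,\boldsymbol{\mathcal P}_r^t)\ge S-2\delta\|\nabla_\xi\varphi\|\ge\frac{1-3\delta}{1-\delta}S\ge(1-3\delta)\sqrt r\|\varphi\|.\qquad\square$$

These inequalities in turn give a small gap at the next degree.

**Lemma 2.** *For all $t\le T$ and $r\le k$, we have $\operatorname{gap}(\mathcal P_r^t,\mathcal H_r)\le\delta_t$.*

*Proof.* We use induction on $t$. The vector $Z^1$ is a translate of $\xi$, so its gap is zero. Let $t\ge2$, and put $\delta=\delta_t$ and $\psi=4Lk_t^{-5/2}$. By a second induction on $\lfloor r\rfloor$, we prove the gap bound together with
$$\operatorname{dist}\big(p(Z^t),\mathcal P_r^{t-1}\big)\le\psi\,\|\partial_{[t]}p(Z^t)\| \tag{11}$$
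for all polynomials $p$ of weighted degree at most $r$. Both statements are trivial for $r<0$.

*Proof of (11).* If $r<\lambda_t$, then $p$ does not involve block $t$, and the left side is zero. Let $r\ge\lambda_t$, and write $M=\|\partial_{[t]}p(Z^t)\|$. The vector $Z^t$ is obtained from $Z^{t-1}$ by adding $F_t$ to block $t$. Therefore
$$\big\|\nabla_{Z^{t-1}}[p(Z^t)]-(\nabla p)(Z^t)\big\|\le L\sqrt{\lambda_{t-1}}\,M.$$
Each $\partial_ap$ has weighted degree at most $r-\omega_a\le r-1$. Applying (11) to these polynomials and commuting derivatives gives
$$\operatorname{dist}\big((\nabla p)(Z^t),\boldsymbol{\mathcal P}_r^{t-1}\big)^2\le\psi^2\sum_{b:\,t(b)=t}\|(\nabla\partial_bp)(Z^t)\|^2\le\psi^2\frac{r-\lambda_t}{(1-2\delta)^2}M^2.$$
The last step is (9) at degree $r-\lambda_t\le r-1$, which the second induction provides. The first induction provides (10) for $Z^{t-1}$, with $\delta_{t-1}\le\delta$. Together these give
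$$(1-3\delta)\operatorname{dist}\big(p(Z^t),\mathcal P_r^{t-1}\big)\le\left(\psi\frac{\sqrt{1-\lambda_t/r}}{1-2\delta}+L\sqrt{\frac{\lambda_{t-1}}r}\right)M.$$
Since $\lambda_t\le r\le k$,
$$\sqrt{1-\lambda_t/r}\le1-\frac1{2k_t}=1-12\delta,\qquad L\sqrt{\lambda_{t-1}/r}\le Lk_t^{-7/2}=6\delta\psi.$$
The bracket is thus at most $\psi(1-10\delta)+6\delta\psi\le\psi(1-3\delta)$. This proves (11).

*The gap.* Given all other blocks of $Z^t$, block $t$ is a translate of $\xi_t$. Applying (7) conditionally in that block gives $\lambda_t\|\partial_{[t]}p(Z^t)\|^2\le r\|p(Z^t)\|^2$. By (11) and equality of dimensions,
$$\operatorname{gap}(\mathcal P_r^t,\mathcal P_r^{t-1})\le\psi\sqrt{k_t}=4Lk_t^{-2}\le\delta/2.$$
Since $\delta_{t-1}\le\delta/2$, the triangle inequality completes both inductions. $\square$

*Proof of Theorem 4.* The map $\xi\mapsto Z$ is a composition of $T$ shears, each $(1+L)$-Lipschitz. So $\varphi=G(Z)-\mathbb EG(Z)$ is $\Lambda'$-Lipschitz in $\xi$, with $\Lambda'=\Lambda(1+L)^T$. The Gaussian Poincaré inequality gives $\|\varphi\|\le\Lambda'$. By (7) and Lemma 2,
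$$\operatorname{dist}(\varphi,\mathcal P_k^T)\le\|(I-\Pi_k)\varphi\|+\delta_T\|\varphi\|\le\Lambda'\sqrt{\lambda_T/k}+\delta_T\Lambda'\le2\Lambda'/\sqrt\ell.$$
Let $p(Z)$ be the projection of $G(Z)$ onto $\mathcal P_k^T$. Then (5) holds. The ordinary degree of $p$ is at most $k$ because $\omega_a\ge1$.

By (9), differentiation in any unit direction maps $\mathcal P_k^T$ to itself with norm at most $2\sqrt k$. Hence $\|\partial^\alpha p(Z)\|\le(2\sqrt k)^{|\alpha|}\|G(Z)\|$, in the original coordinates as well. Taking expectations in the identity
$$\partial^\alpha p(0)=\sum_\beta\partial^{\alpha+\beta}p(Z)\frac{(-Z)^\beta}{\beta!}$$
and applying Cauchy–Schwarz proves (6).

For singular covariances, replace each covariance $\Sigma$ by $(1-1/j)\Sigma+I/j$. When driven by common standard Gaussians, the resulting trajectories converge to $Z$ in every $L^s$, $s<\infty$. By (6), the corresponding polynomials have bounded coefficients. The limit of a convergent subsequence satisfies (5) and (6). $\square$

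### 4.2 From Polynomials to Neurons

The history $h_t$ has the form required by Theorem 4. Its blocks are $(x_s,\eta_s)$, with noises $(\xi_s,\eta_s)$ and drifts $(f(x_{s-1},\mathbf P_U\eta_{s-1}),0)$.

**Lemma 3.** *Let $0<\tau<1$, $\ell=\lceil(200m(2L)^{2T}/\tau)^2\rceil$ and $k=\ell^{8^{T-1}}$. There are $R,B\le(nk)^{Ck^2}$, depending only on $n,m,T,L,\tau$, with the following property. For every $t\le T$ and every $2L^T$-Lipschitz function $G$ with values in $[0,T]$, there is a function $a$ of the gate such that*
$$q_0(h)=\mathbb E_g\big[a(g)\big((1,h^\top)g\big)_+\big]\qquad\text{satisfies}\qquad\|q_0(h_t)-G(h_t)\|\le\tau.$$
*Moreover, $|a(g)|$, $|g|$ and $\|(1,h_t)\|$ are at most $B$.*

*Proof.* Theorem 4 gives a polynomial $p=\sum_{|\alpha|\le k}p_\alpha h^\alpha$ with error at most $\tau/2$. The number $k$ exceeds $m$, $T$, $(2L)^T$ and $1/\tau$. By Assumption A and Gaussian moment bounds, $\mathbb E|h_t|^j\le((nk)^C\sqrt j)^j$ for $j\ge1$. So (6) gives $|p_\alpha|\le(nk)^{Ck}$.

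Let $\mathsf L_j$ be the Legendre polynomials and $s$ a uniform variable on $[-1,1]$. Then $|\mathsf L_j(s)|\le1$, $\mathbb E[\mathsf L_j(s)s^i]=0$ for $i<j$, and $\mathbb E[\mathsf L_j(s)s^j]=j!/(2j+1)!!\ge3^{-j}$. For $s$ uniform on $[-1,1]^d$ and $\mathsf L_\alpha(s)=\prod_i\mathsf L_{\alpha_i}(s_i)$, the multinomial formula therefore gives
$$\mathbb E_s\big[\mathsf L_\alpha(s)\langle s,h\rangle^{|\alpha|}\big]=\mu_\alpha h^\alpha,\qquad\mu_\alpha\ge3^{-|\alpha|}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Put $\chi_j(v)=v^j\chi(v/R)$. Two integrations by parts give $\chi_j(v)=\mathbb E_b[4R\chi_j''(b)(v-b)_+]$. Define
$$a(g)=4R\sum_\alpha p_\alpha\mu_\alpha^{-1}\mathsf L_\alpha(s)\,\chi''_{|\alpha|}(b).$$
Then $q_0(h)=p(h)$ whenever $|h|_1:=\sum_i|h_i|\le R$. Since $|\chi_j(v)|\le|v|^j$, for every $h$ we have
$$|q_0(h)-p(h)|\le(nk)^{Ck}(1+|h|_1)^{k+1}/R.$$
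Taking $R=(nk)^{C'k}$ with a large absolute $C'$ makes the $L^2$ norm of this difference at most $\tau/2$. Finally, $|\chi_j''|\le C(j+1)^2(2R)^j$ gives the bound on $a$. The other two bounds follow from the definition of a gate and the moment estimate. $\square$

### 4.3 One Convex Program

**Lemma 4.** *Condition on $Q_{t+1}$, and let $\bar y=\mathbb E[y\mid h_t]$. For any $q_0$ as in Lemma 3,*
$$\mathbb E\|Q_t-\bar y\|^2\le\|q_0-\bar y\|^2+\frac{B^6}P+\rho(B^2+1)+\frac{8TB(T^2/\rho+1)}{\sqrt K}. \tag{12}$$

*Proof.* Consider the network
$$q_P(h)=\frac1P\sum_pa(g_p)\big((1,h^\top)g_p\big)_+.$$
It is feasible for (3), since its weights are nonnegative multiples of the gates. It has $\mathcal R(q_P)\le B^2$, mean $q_0$, and $\mathbb E\|q_P-q_0\|^2\le B^6/P$. Clipping does not increase the loss. So the expected empirical loss of $Q_t$ is at most
$$\mathbb E(q_0-y)^2+B^6/P+\rho(B^2+1).$$

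Comparison with the zero network shows that the computed network has $\mathcal R\le B':=T^2/\rho+1$. By the contraction inequality (Ledoux and Talagrand, 1991), networks with $\mathcal R\le B'$ have Rademacher complexity at most $2B'B/\sqrt K$. The clipped squared loss is $2T$-Lipschitz in the output. By symmetrization and contraction, the expected population loss exceeds the expected empirical loss by at most $8TB'B/\sqrt K$. Subtracting $\mathbb E(y-\bar y)^2$ gives (12). $\square$

### 4.4 Backward Induction

Let $u^j=\mathbf P_U(\eta^j)$ for independent standard Gaussian $\eta^j$. Set $V_{T+1}^A=0$ and
$$Q_t^A(x,u)=c(x,u)+\gamma\,\mathbb EV_{t+1}^A\big(f(x,u)+\xi_{t+1}\big),\qquad V_t^A(x)=\mathbb E\min_{j\le A}Q_t^A(x,u^j).$$
Both $Q_t^A$ and $Q_t^\star$ take values in $[0,T]$. Their Lipschitz constants satisfy $\Lambda_t\le L+L\Lambda_{t+1}$, and so are at most $2L^T$.

*Sampling the inputs.* Put
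$$r=\frac{\varepsilon}{12TL^T},\qquad A=\big\lceil r^{-1}(10\sqrt m/r)^m\big\rceil.$$
Fix $u\in U$. Integrating the Gaussian density over the cube of half-side $r/\sqrt m$ centered at $u$ gives $\mathbb P(|u^j-u|\le r)\ge(r/(10\sqrt m))^m$. Hence $\mathbb E\min_j|u^j-u|\le r+2e^{-1/r}\le3r$. Applied to an optimal input, this yields
$$\sup_x(V_t^A-V_t^\star)\le\sup_x(V_{t+1}^A-V_{t+1}^\star)+6L^Tr,$$
where $V_t^\star=\min_uQ_t^\star$. Therefore
$$\mathbb EV_1^A(x_1)\le J^\star+\varepsilon/2. \tag{13}$$

*Regression errors.* Set $\tau=\varepsilon/\big(8T^2(2A^{3/2})^T\big)$ and apply Lemma 3 to each $Q_t^A$, viewed as a function of $h_t$. Choose $\rho$, and then $P$ and $K$, so that each of the last three terms in (12) is at most $\tau^2/3$. This is possible with $1/\rho,P,K\le(nk)^{Ck^2}$.

Let $e_t^2=\mathbb E\|Q_t-Q_t^A\|^2$, with $e_{T+1}=0$. Each $(h_t,x_{t+1},\eta^j)$ has the law of $h_{t+1}$. Jensen's inequality, and bounding a maximum by a sum, give
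$$\mathbb E\|\bar y-Q_t^A\|^2\le Ae_{t+1}^2.$$
By Lemma 4 and the triangle inequality, $e_t\le2\tau+2\sqrt A\,e_{t+1}$. Thus $e_t\le2\tau T(2\sqrt A)^T$ for every $t$.

*The learned controller.* Under $\hat\pi$, the conditional law of $\eta_t$ is at most $A$ times the standard Gaussian law. So the law of $(h_{t-1},x_t)$ is at most $A^{t-1}$ times its training law. Telescoping the definition of $Q_t^A$, and averaging over the training as well,
$$\begin{aligned}\mathbb EJ(\hat\pi)-\mathbb EV_1^A(x_1)&=\sum_t\gamma^{t-1}\,\mathbb E_{\hat\pi}\Big[Q_t^A(x_t,u_t)-\min_jQ_t^A(x_t,u^j)\Big]\\&\le2\sum_t\mathbb E_{\hat\pi}\max_j\big|Q_t(h_{t-1},x_t,\eta^j)-Q_t^A(x_t,u^j)\big|\\&\le2\sum_tA^te_t\le\varepsilon/2.\end{aligned}$$
Together with (13), this proves the performance bound.

*Complexity.* The feasible cone of (3) contains a ball centered at $w_{i,p}=g_p$ of radius $\min_{j,p}|X_jg_p|/\max_j|X_j|$, where $X_j$ are the rows of $X$. The biases have bounded densities and the rows have second moments at most $B^2$. The positive part of the logarithm of the inverse radius therefore has expectation $O(\log(KPB))$. A minimizer has norm at most $T^2/\rho$. So the ellipsoid method reaches accuracy $\rho$ in an expected $(nk)^{Ck^2}$ arithmetic operations.

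Finally, $\log(1/\tau)\le CmT^2\log(mL/\varepsilon)$, and hence $k\le(mL/\varepsilon)^{CmT^28^T}$. Since $(nk)^{Ck^2}\le(2n)^{Ck^3}$, the stated bound follows after enlarging $C$. This proves Theorem 1. $\square$

## 5 Proof of Theorem 2

We use the system of Section 3. Write $v=v_{t-1}$, $Y=Y(v)$, and $W=z_t/\sigma=Y+\xi$, where $\xi$ is a standard Gaussian tensor independent of $v$. Let $S=\operatorname{sign}\langle e_1,v\rangle$. We show that $G(W)$ is correlated with $S$, and that a network can match this correlation only with very large weights.

**Step 1: The cost detects the planted direction.** Put $\bar v=v/|v|$ and $\hat v=\hat v(W+\Xi)$. With probability tending to one, $\phi(v)=\bar v$. On this event, optimality of $\hat v$ gives
$$\theta\sqrt N\big(1-\langle\bar v,\hat v\rangle^3\big)\le2\max_{|s|=1}|\langle\xi+\Xi,s^{\otimes3}\rangle|.$$
The map $s\mapsto s^{\otimes3}$ is $3$-Lipschitz on the sphere, so the Sudakov–Fernique inequality bounds the expected maximum by $C\sqrt N$. For large $\theta$ and $N$, the expected angle between $\bar v$ and $\hat v$ is therefore at most $\pi/4$.

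The joint law of $(\bar v,\hat v)$ is rotation invariant. Their first coordinates thus differ in sign with probability equal to the expected angle divided by $\pi$. Hence $\mathbb E[G(W)S]\ge1/2$.

**Step 2: Reduction to a network of $W$.** The dynamics (4) do not depend on the input. For each of the three criteria, it follows that
$$Q^\star(x_t,1)-Q^\star(x_t,-1)=G(W).$$
Suppose that $q$ has mean squared error at most $1/500$, and let $B=\mathcal R(q)$. Each event $\pm\eta_t\ge1$ has probability greater than $0.15$. So we can fix a value of $\eta_t$ in each of them at which the $L^2$ error is at most $1/8$. Subtract the two resulting networks, and fix a suitable value of $v_t$, which is independent of $W$. This gives
$$q_1(W)=a_0+\sum_ia_i(\langle s_i,W\rangle-b_i)_+,\qquad|s_i|=1,\qquad\sum_{i\ge1}|a_i|\le2\sigma B\le B,$$
with $\|q_1-G\|\le1/4$. In particular,
$$\|q_1(W)\|\le2,\qquad\mathbb E[q_1(W)S]\ge1/4. \tag{14}$$

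**Step 3: The moments of $Y$ are small.** Let $Y'$ be an independent copy of $Y$. Independent uniform unit vectors satisfy $\mathbb E|\langle\bar v,\bar v'\rangle|^j\le(j/N)^{j/2}$. For an integer $M\ge1$ and $1\le i\le2M$, this gives
$$\mathbb E|\langle Y,Y'\rangle|^i\le(\theta^2N)^i(3i/N)^{3i/2}\le\beta^{2i},\qquad\beta^2=\theta^2(6M)^{3/2}/\sqrt N.$$
Writing squared norms with two copies shows that $|\mathbb EY^{\otimes i}|$ and $|\mathbb E[SY^{\otimes i}]|$ are at most $\beta^i$ for $i\le2M$. For a unit tensor $s$ and $i\le M$, we also have
$$\mathbb E|\langle s,Y\rangle|^i\le|\mathbb EY^{\otimes2i}|^{1/2}\le\beta^i.$$
Choose $M=\lfloor c_0N^{1/5}\rfloor$, with $c_0$ small enough that $\sqrt M\,\beta\le\zeta:=1/50$.

**Step 4: Taylor expansion.** Let $\tilde q(y)=\mathbb Eq_1(y+\xi)$, and let $\mathrm D^j$ denote the tensor of derivatives of order $j$. Parseval's identity for the Hermite expansion in $\xi$ gives
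$$\sum_j\frac{\mathbb E|\mathrm D^j\tilde q(Y)|^2}{j!}=\|q_1(W)\|^2\le4.$$
In particular, $|\mathbb E\,\mathrm D^j\tilde q(Y)|\le2\sqrt{j!}$.

The $M$th derivative of a Gaussian-smoothed ReLU is the expectation of an indicator times the monic Hermite polynomial of degree $M-1$. Its absolute value is therefore at most $\sqrt{M!}$.

Put $d_j=|\mathrm D^j\tilde q(0)|/\sqrt{j!}$ for $j<M$. Expand $\mathrm D^j\tilde q(Y)$ at zero through order $M-j-1$, bound the remainder neuron by neuron, and take expectations. Step 3 and the bound $\sqrt{(j+i)!/j!}\le M^{i/2}$ for $j+i\le M$ give
$$d_j\le2+\sum_{i=1}^{M-j-1}\zeta^id_{j+i}+B\zeta^{M-j}.$$
Downward induction on $j$, using $\sum_{i=1}^{l-1}2^{-i}+2^{-l}\le1$, yields
$$d_j\le4+B(2\zeta)^{M-j}.$$
Now expand $\mathbb E[q_1(W)S]=\mathbb E[\tilde q(Y)S]$ in the same way. The constant term vanishes because $\mathbb ES=0$. By (14),
$$\frac14\le\sum_{i=1}^{M-1}\zeta^id_i+B\zeta^M\le\frac{4\zeta}{1-\zeta}+B(2\zeta)^M.$$
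Thus $B\ge25^M/8$. Since $M$ is of order $n^{1/15}$, Theorem 2 follows. $\square$

## 6 Proof of Theorem 3

The construction is a control version of the entropy lower bound of Bizeul and Klartag (2025). Let $N=n-1$, $M=\binom N{k_0}$ and $a=100\varepsilon$. Draw $\vartheta\sim N(0,I_M/M)$, and put
$$p_\vartheta(x)=\sum_{|I|=k_0}\vartheta_I\prod_{i\in I}x_i,\qquad x\in\mathbb R^N.$$
Let $\bar p_\vartheta$ be $p_\vartheta$ clipped to $[-1,1]$. Let $G_\vartheta$ be the image of $\bar p_\vartheta$ under the Ornstein–Uhlenbeck semigroup at time $1/k_0$. It is bounded by one, and its Lipschitz constant is at most $(e^{2/k_0}-1)^{-1/2}\le\sqrt{k_0}$.

The state is $(x,s)$, where $s$ is a clock. Start from $x_1\sim N(0,I_N)$ and $s_1=1$, and let $(x,s)\mapsto(Lx,s+1)$ without noise. The cost is
$$c\big((x,s),u\big)=\tfrac12+\tfrac a2\,u\,G_\vartheta(x/L^{T-1})\min\{1,(s-T+1)_+\},$$
and measured costs are conditionally independent Bernoulli variables. Assumption A holds by the choice of $k_0$. If $\bar u(x_1)$ is the mean final input of a controller, then
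$$J-J^\star=\tfrac a2\big(\mathbb E_x[\bar uG_\vartheta]+\mathbb E_x|G_\vartheta|\big). \tag{15}$$
The map $\vartheta\mapsto G_\vartheta$ is odd and $1$-Lipschitz into $L^2$. For fixed $\bar u$, Gaussian concentration shows that each expectation in (15) differs from its mean over $\vartheta$ by more than $0.01$ with probability at most $2e^{-M/20000}$. The first expectation has mean zero.

Given $x$, the variable $p_\vartheta(x)$ is Gaussian. Its variance is a U-statistic that tends to one in probability as $N\to\infty$. Taking expectations over both $x$ and $\vartheta$, and using $\mathbb Ep_\vartheta^2=1$,
$$\mathbb E|G_\vartheta|\ge\mathbb EG_\vartheta^2\ge\big(\mathbb E[G_\vartheta p_\vartheta]\big)^2=e^{-2}\big(\mathbb E[\bar p_\vartheta p_\vartheta]\big)^2\ge0.06$$
for large $N$. The last step holds because $\mathbb E[\bar p_\vartheta p_\vartheta]$ tends to $\mathbb P(|N(0,1)|\le1)>0.68$.

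Suppose the algorithm uses $K\le M/20000$ episodes. Condition on its random seed, all states, and all costs measured before time $T$. These are independent of $\vartheta$. The output is then determined by the $K$ final measurements, so it is one of at most $2^K$ fixed controllers. By a union bound, with probability tending to one, every one of them has
$$J-J^\star\ge\tfrac a2(0.05-0.01)=2\varepsilon.$$
Hence, for some $\vartheta$, the expected error exceeds $\varepsilon$. $\square$

## 7 Conclusions

For Lipschitz systems with Gaussian initial state and disturbances, convex training of two-layer $Q$-networks yields near-optimal control in time polynomial in the state dimension. This holds when the accuracy, horizon, input dimension and Lipschitz constant are fixed and the network receives the history. Without the history, networks of polynomial norm can fail to approximate the optimal $Q$-function even for a contraction.

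Two questions remain open. Our upper bound on the exponent is doubly exponential in the horizon, while the lower bound is singly exponential. We also do not know whether, for contractive systems, a bounded window of recent states gives an exponent independent of the horizon. Such a result would be a step toward the average cost problem.
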